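# Stability of Optimal Solutions in Infinite Programming: Finite Reduction and Rigidity of the Decision Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal solutions of programs with arbitrarily many inequality constraints on a Banach space $X$, when all right-hand sides undergo arbitrary perturbations that are small in the supremum norm. For linear programs with bounded coefficients, stability severely restricts $X$. If the solution exists, is unique, and varies continuously for all small perturbations, then $X$ embeds into $l_\infty$, and $X$ is finite-dimensional whenever it is separable or reflexive. If the dependence is uniformly continuous, then it is Lipschitzian, with an exact bound expressed through the data, and $X$ is finite-dimensional or contains $l_\infty$. If in addition $X$ is complemented in its bidual, or summable Lagrange multipliers exist for a dense set of small perturbations, then the only infinite-dimensional possibility is that $X$ is isomorphic to $l_\infty$, and this possibility occurs. For convex programs with locally equi-Lipschitzian constraints on B-convex spaces, we prove that the Lipschitz-like property of the possibly multivalued solution map forces KKT conditions with finitely many limiting constraints. In Hilbert spaces their number is at most $(ML)^2$, where $M$ is the Lipschitz constant of the constraints and $L$ is the exact Lipschitzian bound of the solution map.

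**Key words.** infinite programming, optimal solution map, robust stability, well-posedness, finite reduction, optimal bases

**AMS subject classifications.** 90C34, 90C31, 90C05, 49J53, 46B03

## 1. Introduction

Our main object is the family of linear programs

$$\text{maximize } \langle c^*,x\rangle \quad\text{subject to}\quad \langle a_t^*,x\rangle\le b_t+p_t,\quad t\in T, \tag{1.1}$$

where $x$ ranges over a real Banach space $X$ and $T$ is any index set. We write $\mathcal S(p)$ for the set of optimal solutions. The following conventions on (1.1) are in force throughout:

- The functionals $a_t^*\in X^*$ are fixed, and $M:=\sup_{t\in T}\|a_t^*\|<\infty$.
- The objective $c^*\in X^*\setminus\{0\}$ and the numbers $b_t$ are fixed.
- The parameter $p=(p_t)_{t\in T}$ varies near the origin of $l_\infty(T)$.

Cánovas, López, Mordukhovich, and Parra [9] settled the stability of *feasible* solutions in this model. The feasible set map is Lipschitz-like exactly under the strong Slater condition, and its exact Lipschitzian bound equals its coderivative norm. These results hold in every Banach space $X$. Related results for convex multifunctions are in [13].

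The purpose of this paper is to determine when *optimal* solutions can be stable in the same model. Much is known when $X=\mathbb R^n$. For compact $T$, continuous data, and perturbations of the objective together with continuous perturbations of the right-hand side, the Lipschitz-like property is equivalent to local single-valuedness and to Nürnberger's condition [8]. Exact moduli for various finite-dimensional problems are obtained in [5, 6, 7]. In infinite dimensions, semicontinuity properties of optimal sets are studied in [11], and basic solutions and simplex methods in [2, 18]. We know of no earlier work that identifies the spaces on which stable programs exist.

It turns out that there are very few such spaces. Suppose that $\mathcal S$ is single-valued and continuous near $0$, and that $\dim X=\infty$. We prove the following.

1. $X$ embeds isomorphically into $l_\infty$ and is neither separable nor reflexive (Theorem 5.1).
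2. If $\mathcal S$ is uniformly continuous near $0$, for instance Hölder continuous, then it is Lipschitzian near $0$ (Theorem 4.2) and $X$ contains an isomorphic copy of $l_\infty$. If $X$ is also complemented in $X^{**}$, then $X$ is isomorphic to $l_\infty$ (Theorem 5.2).
3. If summable multipliers exist for a dense set of small $p$, then countably many nearly active constraints define an isomorphism of $X$ onto $l_\infty$ (Theorem 5.3).

Thus no program (1.1) on an infinite-dimensional separable space, Asplund space, or $L_1$ space has a single-valued Hölder continuous solution map near $0$. If the objective is perturbed as well, the Lipschitz-like property forces $\dim X<\infty$ without exception (Corollary 5.5).

The geometry of Banach spaces explains only a small part of this. A single-valued Lipschitzian solution map makes $X$ a Lipschitz retract of an $l_\infty$-type space. By Lindenstrauss's work [15], this excludes infinite-dimensional reflexive spaces, but it excludes neither $c_0$ nor $C[0,1]$. Continuous retractions exist onto every closed subspace and exclude nothing. Our proofs use instead the possibility of moving any subset of the constraints independently of the others.

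For multivalued solution maps, the same possibility yields *finite reduction*. The classical reduction of convex semi-infinite programs to finitely many constraints rests on Helly's theorem, and the number of constraints depends on $\dim X$; see [4]. Theorem 3.1 shows that in Hilbert spaces, and more generally in B-convex spaces, the exact Lipschitzian bound can take the place of the dimension.

One case is left open. We do not know whether complementation in $X^{**}$ can be omitted in statement 2; see Remark 5.7.

Section 2 collects the tools. Section 3 treats finite reduction, section 4 computes the exact Lipschitzian bound, and section 5 characterizes the decision spaces.

We denote by $\operatorname{cl}^*$ the weak$^*$ closure, by $\operatorname{cone}$ the convex conic hull, by $\mathbb B$ the closed unit ball, and by $\chi_V$ the characteristic function of $V\subset T$, with $\chi_t:=\chi_{\{t\}}$. The operator $A\colon X\to l_\infty(T)$ is given by $(Ax)_t:=\langle a_t^*,x\rangle$, and $A_Ux$ is the restriction of $Ax$ to $U\subset T$. Elements $\mu\in l_\infty(T)^*$ are identified with bounded finitely additive measures. We write $\mu(q)$ for the pairing, $\mu(V):=\mu(\chi_V)$, and $\mu(t):=\mu(\chi_t)$. A measure $\mu\ge0$ *charges* $V$ if $\mu(V)>0$. Countable sets may be finite.

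## 2. Basic definitions and preliminaries

**Definition 2.1** (stability notions). Let $\bar x\in\mathcal S(0)$.

(i) $\mathcal S$ is *Lipschitz-like* around $(0,\bar x)$ with modulus $\ell$ if there is a neighborhood $W$ of $\bar x$ such that $\mathcal S(p)\cap W\subset\mathcal S(p')+\ell\|p-p'\|\mathbb B$ for all $p,p'$ near $0$. The infimum of such moduli is the *exact Lipschitzian bound* $\operatorname{lip}\mathcal S(0,\bar x)$, with $\inf\emptyset=\infty$.

(ii) $\mathcal S$ is *lower semicontinuous around* $(0,\bar x)$ if $\operatorname{dist}(x;\mathcal S(p'))\to0$ as $p'\to p$, for every $(p,x)\in\operatorname{gph}\mathcal S$ near $(0,\bar x)$.

(iii) The program is *robustly well-posed* if $\mathcal S$ is single-valued and continuous on a neighborhood of $0$.

Each of (i) and (iii) implies (ii). For the rest of this section we assume (ii) for (1.1). After a translation, $\bar x=0$ and hence $b\ge0$; we use this normalization whenever we deal with (1.1). The set of *$\varepsilon$-active indices* is

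$$T_\varepsilon:=\{t\in T\mid b_t-\langle a_t^*,\bar x\rangle\le\varepsilon\}=\{t\in T\mid b_t\le\varepsilon\}.$$

For small $\varepsilon_0>0$ the parameter $-2\varepsilon_0\chi_T$ admits a feasible point $\widehat x$. Then $d:=-\widehat x/\varepsilon_0$ satisfies

$$\langle a_t^*,d\rangle\ge1\quad\text{for all }t\in T_{\varepsilon_0}. \tag{2.1}$$

Put $m:=\langle c^*,d\rangle$. We always take $\varepsilon_0$ so small that the hypotheses imposed near $p=0$ hold for $\|p\|\le3\varepsilon_0$.

For $U\subset T_{\varepsilon_0}$ and a function $q$ bounded on $U$, consider the subprogram

$$H(U,q):\qquad\text{maximize }\langle c^*,h\rangle\quad\text{subject to}\quad\langle a_t^*,h\rangle\le q_t,\quad t\in U,$$

and its set of multipliers

$$\Lambda(U):=\{\mu\in l_\infty(T)^*\mid\mu\ge0,\ \mu(T\setminus U)=0,\ A^*\mu=c^*\}.$$

These multipliers act on all functions that are bounded on $U$.

**Definition 2.2** (sufficient and essential sets). A set $U\subset T_{\varepsilon_0}$ is *sufficient* if $c^*\in\operatorname{cl}^*\operatorname{cone}\{a_t^*\mid t\in U\}$. A subset or an element of a sufficient set $U$ is *essential in* $U$ if every $\mu\in\Lambda(U)$ charges it.

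The first lemma is standard duality, in the form that we need.

**Lemma 2.3** (multipliers of subprograms). *Let $U\subset T_{\varepsilon_0}$ and $q\in l_\infty(U)$.*

(i) *$\Lambda(U)$ is weak$^*$ compact and its elements have mass at most $m$. It is nonempty if and only if $U$ is sufficient.*

(ii) *A feasible point $h$ of $H(U,q)$ satisfies $\langle c^*,h\rangle\le\nu(q)$ for all $\nu\in\Lambda(U)$. It is optimal if and only if equality holds for some $\mu\in\Lambda(U)$, that is, $\mu(q-Ah)=0$.*

(iii) *If $h$ is optimal, then $\{t\in U\mid q_t-(Ah)_t\le\eta\}$ is sufficient for every $\eta>0$. Moreover, $\inf_V(q-Ah)=0$ for every $V$ essential in $U$.*

*Proof.* By (2.1), every $\mu\ge0$ concentrated on $U$ satisfies $\|\mu\|\le\langle A^*\mu,d\rangle$. This gives the mass bound and compactness. It also shows that a net of finitely supported $\mu_\alpha\ge0$ on $U$ with $A^*\mu_\alpha\to c^*$ weak$^*$ is eventually bounded, and so has a cluster point in $\Lambda(U)$. Conversely, each $\mu\in\Lambda(U)$ is a weak$^*$ limit of finitely supported nonnegative measures on $U$ of the same mass. This proves (i).

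In (ii), only the existence of $\mu$ for an optimal $h$ needs proof. Let $v(y)$ be the value of $H(U,y)$. By (2.1), $v>-\infty$ on $l_\infty(U)$. The function $v$ is superadditive and positively homogeneous, and it is finite because $v(y)\le v(q)-v(q-y)$. The Hahn–Banach theorem gives a linear $\mu\ge v$ with $\mu(q)=v(q)$. Since $v(y)\ge0$ for $y\ge0$, the functional $\mu$ is positive. Since $\mu(A_Ux)\ge\langle c^*,x\rangle$ for all $x$, we have $\mu\in\Lambda(U)$.

Assertion (iii) follows from $q-Ah\ge0$ on $U$ and $\mu(q-Ah)=0$. ∎

We next isolate a subprogram by relaxing the remaining constraints. For a finite-dimensional use of this device, see [6, Proposition 4].

**Lemma 2.4** (solvability of subprograms). *The set $T_\varepsilon$ is sufficient for $0<\varepsilon\le\varepsilon_0$. For every sufficient $U$ and every $q\in l_\infty(U)$, the program $H(U,q)$ has a solution.*

*Proof.* Since $M<\infty$ and local solutions are global, constraints whose slack at a solution is bounded away from zero can be deleted. Hence $0$ solves $H(T_\varepsilon,b)$, and $T_\varepsilon$ is sufficient by Lemma 2.3.

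Let $U$ be sufficient. Define $p^U:=-b$ on $U$ and $p^U:=\varepsilon_0$ off $U$, and extend $q$ by zero. The same observation gives

$$x\in\mathcal S(p^U+q)\iff x\text{ solves }H(U,q),\qquad\text{provided that }M\|x\|<\varepsilon_0. \tag{2.2}$$

In particular $0\in\mathcal S(p^U)$. By lower semicontinuity, for small $s>0$ there is $x\in\mathcal S(p^U+sq)$ with $M\|x\|<\varepsilon_0$. Then $x/s$ solves $H(U,q)$. ∎

**Lemma 2.5** (shrinking a sufficient set). *Let $U$ be sufficient.*

(i) *For $q\in l_\infty(U)$ and $\eta>0$ there are $h\in X$ and a sufficient $U'\subset U$ with $|Ah-q|\le\eta$ on $U'$.*

(ii) *If some $\mu\in\Lambda(U)$ charges the index $t$, then $t$ is essential in some sufficient $U'\subset U$.*

*Proof.* For (i), take a solution $h$ of $H(U,q)$ and apply Lemma 2.3(iii). For (ii), do this with $q=-\chi_t$ and $\eta m<\mu(t)$. Every $\nu\in\Lambda(U')$ then satisfies

$$-\nu(t)-\eta m\le\nu(Ah)=\langle c^*,h\rangle\le\mu(q)=-\mu(t),$$

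so $\nu(t)>0$. ∎

## 3. Finite reduction of stable programs

Solutions need not be unique in this section. We begin with the convex program

$$\text{minimize }\varphi(x)\quad\text{subject to}\quad g_t(x)\le p_t,\quad t\in T, \tag{3.1}$$

where $\varphi,g_t\colon X\to(-\infty,\infty]$ are proper convex functions. Unperturbed constraints may be included in $\varphi$. Here $\mathcal S(p)$ denotes the set of minimizers at which $\varphi$ is finite.

For $\rho>0$, let $N_X(\rho)$ be the supremum of the integers $k\ge0$ for which the unit ball of $X^*$ contains $u_1^*,\dots,u_k^*$ with

$$\sum_{j=1}^k|\alpha_j|\le\rho\,\Big\|\sum_{j=1}^k\alpha_ju_j^*\Big\|\quad\text{for all }\alpha\in\mathbb R^k. \tag{3.2}$$

This number is finite for every $\rho$ exactly when $X$ is B-convex; see [10, Chapter 13]. All uniformly convex spaces are B-convex. In a Hilbert space, squaring (3.2) and averaging over $\alpha\in\{-1,1\}^k$ gives $N_X(\rho)\le\rho^2$.

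**Theorem 3.1** (the Lipschitzian bound controls the number of constraints). *Let $\bar x$ solve* (3.1) *at $p=0$, and let all $g_t$ be Lipschitzian with constant $M>0$ on a common neighborhood of $\bar x$. Suppose that $L:=\operatorname{lip}\mathcal S(0,\bar x)<\infty$ and that $N:=N_X(\rho)<\infty$ for some $\rho>ML$. Then*

$$0\in\partial\varphi(\bar x)+\sum_{i=1}^k\lambda_i\,\partial\bar g_i(\bar x)\quad\text{with}\quad k\le N,\quad\lambda_i>0,\quad\bar g_i(\bar x)=0, \tag{3.3}$$

*where each $\bar g_i$ is the pointwise limit near $\bar x$ of a net from $\{g_t\mid t\in T\}$. If $X$ is a Hilbert space, one can take $k\le(ML)^2$.*

*Proof.* Put $\ell:=\rho/M>L$. Take a closed ball $B$ centered at $\bar x$, of radius less than $1/M$, on which the Lipschitz condition holds. Define

$$G(y):=(\max\{g_t(y),-1\})_{t\in T}\in l_\infty(T)\ \ (y\in B),\qquad v(p):=\inf\{\varphi(y)\mid y\in B,\ G(y)\le p\}.$$

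For small $p$ there is $x\in\mathcal S(p)$ with $\|x-\bar x\|\le\ell\|p\|$, and then $v(p)=\varphi(x)$. The function $v$ is convex, nonincreasing, and finite near $0$. It is therefore bounded above, and hence Lipschitzian, near $0$.

If $-\mu\in\partial v(p)$, then $\mu\ge0$ and

$$\varphi(y)\ge v(G(y))\ge\varphi(x)-\mu(G(y)-p)\quad\text{for all }y\in B.$$

Taking first $y=x$, we conclude that

$$\mu(p-G(x))=0\quad\text{and}\quad x\text{ minimizes }\varphi+\mu\circ G\text{ on }B. \tag{3.4}$$

Fix a finite partition $\pi=\{V_j\}$ of $T$, and let $E_\pi$ be the finite-dimensional space of functions constant on its cells. Write $q_j$ for the value of $q\in E_\pi$ on $V_j$. Choose a small $p\in E_\pi$ at which $v|_{E_\pi}$ is differentiable, and choose $x$ and $\mu$ as above. We claim that $\mu$ charges at most $N$ cells.

In this paragraph $j$ runs over the charged cells. Put $\gamma_j(y):=\mu(\chi_{V_j}G(y))/\mu(V_j)$. These functions are convex and $M$-Lipschitzian on $B$, and $\gamma_j(x)=p_j$ by (3.4). The subdifferential sum rule gives $u_j^*\in\partial\gamma_j(x)$ with $\|u_j^*\|\le M$ and $-\sum_j\mu(V_j)u_j^*\in\partial\varphi(x)$. For $q\in E_\pi$ with $\|q\|\le1$ and small $s>0$, take $x_s\in\mathcal S(p+sq)$ with $\|x_s-x\|\le\ell s$. Then

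$$\langle u_j^*,x_s-x\rangle\le\gamma_j(x_s)-\gamma_j(x)\le sq_j,$$

whereas

$$\sum_j\mu(V_j)\big(sq_j-\langle u_j^*,x_s-x\rangle\big)\le s\mu(q)+v(p+sq)-v(p)=o(s).$$

Hence $\langle u_j^*,x_s-x\rangle=sq_j+o(s)$ for each $j$. Taking $q_j=\operatorname{sign}\alpha_j$ gives $\sum_j|\alpha_j|\le\ell\|\sum_j\alpha_ju_j^*\|$. Thus the functionals $u_j^*/M$ satisfy (3.2), which proves the claim.

Let $p\to0$ through such points of differentiability and take a weak$^*$ cluster point of the measures. This shows that the weak$^*$ compact set

$$\Lambda_\pi:=\{\mu\in-\partial v(0)\mid\mu\text{ charges at most }N\text{ cells of }\pi\}$$

is nonempty. These sets decrease under refinement of $\pi$, so they have a common element $\mu$.

Choose a partition for which the number $k\le N$ of cells charged by $\mu$ is maximal. No charged cell splits into two charged sets. Consequently $\mu=\sum_{i=1}^k\lambda_i\lim_{\mathcal V_i}$ for some ultrafilters $\mathcal V_i$ on $T$ and some $\lambda_i>0$. Put $\bar g_i(y):=\lim_{\mathcal V_i}G(y)$. By (3.4) at $(0,\bar x)$ we have $\bar g_i(\bar x)=0$. Hence $\bar g_i>-1$ on $B$, and so $\bar g_i=\lim_{\mathcal V_i}g_t$ there. Now (3.4) and the sum rule yield (3.3).

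In a Hilbert space, choose $\rho>ML$ with $\lfloor\rho^2\rfloor=\lfloor(ML)^2\rfloor$. ∎

*Remark 3.2* (sharpness). Given functionals as in (3.2), maximize $\sum_j\langle u_j^*,x\rangle$ subject to $\langle u_j^*,x\rangle\le p_j$ for all $j$. The solutions are the points at which all $k$ constraints are active. Here we may take $M=1$, we have $L\le\rho$, and all $k$ constraints are needed in (3.3). So a finite bound on $k$ in terms of $ML$ exists precisely in B-convex spaces. If $T$ is compact and the functions $t\mapsto g_t(x)$ are continuous, the $\bar g_i$ are ordinary active constraints.

*Example 3.3* (a boundary arc). In $L_2[0,1]$, project $z(s):=\min\{1/2,1-s\}$ onto the set defined by $\int_0^tx(s)\,ds\le p_t$ for $t\in[1/2,1]$. Since $z=\int_{1/2}^1\chi_{[0,t]}\,dt$, the projection at $p=0$ is $0$. Condition (3.3) would make $z$ a step function. The projection is therefore not Lipschitzian near $p=0$, although the strong Slater condition holds.

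For linear programs, a qualitative version requires neither a modulus nor B-convexity. Recall that separable spaces and reflexive spaces are weakly compactly generated (WCG). The dual ball of a WCG space is an Eberlein compact in the weak$^*$ topology [1]. Hence every point in the closure of one of its subsets is the limit of a sequence from that subset, and its separable closed subsets are metrizable; see [12].

**Theorem 3.4** (finite reduction of linear programs). *Let $X$ be WCG, and let the solution map of* (1.1) *be lower semicontinuous around $(0,\bar x)$. Then*

$$c^*\in\operatorname{cone}\operatorname{cl}^*\{a_t^*\mid t\in T_\varepsilon\}\quad\text{for every }\varepsilon>0.$$

*Proof.* We may assume that $\varepsilon\le\varepsilon_0$. Write $a(U):=\{a_t^*\mid t\in U\}$ and $K(U):=\operatorname{cl}^*a(U)$. By the proof of Lemma 2.3(i), $c^*$ lies in the weak$^*$ closure of a bounded subset of $\operatorname{cone}a(T_\varepsilon)$. It is thus a sequential limit, so there is a countable sufficient $U_0\subset T_\varepsilon$. Fix a metric for the weak$^*$ topology of $K:=K(U_0)$. We need two observations.

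(a) *Say that a closed set $Z\subset K$ generates if $c^*\in\operatorname{cl}^*\operatorname{cone}Z$. The intersection of a chain of generating sets generates.* Otherwise some $h$ with $\langle c^*,h\rangle>0$ is nonpositive on the intersection. Subtracting a small multiple of $d$ makes it negative there. By compactness it is negative on a member of the chain, which is impossible.

(b) *No sufficient $U\subset U_0$ has infinitely many pairwise disjoint essential subsets $V_j$.* Otherwise, for $I\subset\mathbb N$, let $h_I$ solve $H(U,\sum_{j\in I}\chi_{V_j})$. By Lemma 2.3(iii), $\sup_{V_j}Ah_I$ equals $1$ for $j\in I$ and $0$ for $j\notin I$. The $h_I$ would then be uncountably many functions at mutual distance at least $1$ in the separable space $C(K)$.

Call $t\in U$ *decided* in $U$ if either all or none of the measures in $\Lambda(U)$ charge it. Let $(O_n)_{n\ge1}$ be a base of the topology of $K$. We construct decreasing sufficient sets $U_n$ and increasing finite sets $F_n\subset U_n$ of indices decided in $U_n$, starting from $F_0=\emptyset$.

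If $a(U_{n-1})$ misses $O_n$, change nothing. Otherwise pick $t\in U_{n-1}$ with $a_t^*\in O_n$ and put $F_n:=F_{n-1}\cup\{t\}$. If no measure in $\Lambda(U_{n-1})$ charges $t$, put $U_n:=U_{n-1}$. If some measure does, take $U'\subset U_{n-1}$ from Lemma 2.5(ii) and put $U_n:=U'\cup F_{n-1}$. The indices in $F_{n-1}\setminus U'$ are not essential in $U_{n-1}$, so no multiplier charges them. Thus $\Lambda(U_n)=\Lambda(U')$, and $t$ is essential in $U_n$.

The set $F:=\bigcup_nF_n$ lies in every $U_n$, and $K(F)\supset\bigcap_nK(U_n)$ by construction. By (a), $F$ is sufficient. All its indices are decided in $F$, and by (b) the set $E$ of essential ones is finite.

By (a) and Zorn's lemma, there is a minimal closed $Z\subset K(F)$ such that $Z\cup a(E)$ generates. Finitely generated cones are closed, so it remains to show that $Z$ is finite.

Suppose that $Z$ is infinite, and take pairwise disjoint open sets $W_1,W_2,\ldots\subset K$ that meet $Z$. Choose finite sets $R_k\subset F$ such that $a(R_k)$ is within Hausdorff distance $1/k$ of $Z$. Then $U:=E\cup\bigcup_kR_k$ is sufficient. By (b), there are $j$ and $\mu\in\Lambda(U)$ with $\mu(\{t\in U\mid a_t^*\in W_j\})=0$. The measure $\mu$ charges no finite subset of $U\setminus E$. Therefore

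$$a(E)\cup\{u^*\in K\setminus W_j\mid\operatorname{dist}(u^*;Z)\le1/k\}$$

generates for every $k$. By (a), $a(E)\cup(Z\setminus W_j)$ generates, contrary to the minimality of $Z$. ∎

## 4. Computing the exact Lipschitzian bound of optimal solution maps

We now turn to robustly well-posed linear programs (1.1).

**Lemma 4.1** (subprograms of a well-posed program). *Let* (1.1) *be robustly well-posed, and let $U$ be sufficient. Then:*

(i) *$H(U,q)$ has a unique solution $h_U(q)$ for every $q\in l_\infty(U)$.*

(ii) *$h_U(A_Ux)=x$ for all $x$, and $A_U\colon X\to l_\infty(U)$ is an isomorphic embedding.*

(iii) *Every $t\in U$ is charged by some $\mu\in\Lambda(U)$.*

(iv) *$U$ has a countable sufficient subset.*

*Proof.* Existence in (i) is Lemma 2.4. By (2.2), two different solutions multiplied by a small $s>0$ would both belong to $\mathcal S(p^U+sq)$. This proves uniqueness.

The identity in (ii) follows from Lemma 2.3(ii). By continuity of $\mathcal S$ at $p^U$ and (2.2), the positively homogeneous map $h_U$ is bounded near $0$. Hence $\|x\|=\|h_U(A_Ux)\|\le L_U\|A_Ux\|$ for some constant $L_U$.

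For (iii), let $h:=h_U(-\chi_t)$, so that $h\ne0$. Lemma 2.3(ii) gives $\mu\in\Lambda(U)$ with $\langle c^*,h\rangle=-\mu(t)$. If $\mu(t)=0$, both $0$ and $h$ solve $H(U,0)$, contrary to (i).

For (iv), put $y_C:=h_U(-\chi_C)$ for $C\subset U$. The number $\langle c^*,y_C\rangle$ is nonincreasing in $C$ and bounded below by $\langle c^*,y_U\rangle$. Its infimum over countable sets is therefore attained at some countable $C$, namely the union of a minimizing sequence. For each $t\in U$, the point $y_{C\cup\{t\}}$ is feasible for $H(U,-\chi_C)$ and has the optimal value, so it equals $y_C$. Thus $Ay_C\le-1$ on all of $U$, and the slack of $y_C$ is at least $1$ on $U\setminus C$. Lemma 2.3(iii) shows that $C$ is sufficient. ∎

For $0<\varepsilon\le\varepsilon_0$, call $h\in X$ *$\varepsilon$-admissible* if both sets

$$\{t\in T_\varepsilon\mid\langle a_t^*,h\rangle\le1\}\quad\text{and}\quad\{t\in T_\varepsilon\mid\langle a_t^*,h\rangle\ge-1\}$$

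are sufficient. Let $\kappa_\varepsilon\in[0,\infty]$ be the supremum of the norms of $\varepsilon$-admissible vectors. It depends only on the data and $\bar x$, and it is nondecreasing in $\varepsilon$. If $\kappa_\varepsilon<\infty$, the definition gives

$$\|x\|\le\kappa_\varepsilon\|A_Ux\|\quad\text{for all }x\in X\text{ and all sufficient }U\subset T_\varepsilon. \tag{4.1}$$

**Theorem 4.2** (exact bound and automatic Lipschitz continuity). *Let* (1.1) *be robustly well-posed. Then*

$$\operatorname{lip}\mathcal S(0,\bar x)=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon. \tag{4.2}$$

*This number is finite if and only if $\mathcal S$ is uniformly continuous on a neighborhood of $0$. Whenever $\kappa_\varepsilon<\infty$, the map $h_U$ is Lipschitzian with constant $\kappa_\varepsilon$ for every sufficient $U\subset T_\varepsilon$.*

*Proof.* Let $U\subset T_\varepsilon$ be sufficient, and let $x=h_U(q)$, $x'=h_U(q')$, and $\eta>0$. On the sufficient subset of $U$ where $q-Ax\le\eta$, we have $A(x'-x)\le\|q'-q\|+\eta$. On the sufficient subset where $q'-Ax'\le\eta$, we have $A(x'-x)\ge-\|q'-q\|-\eta$. Hence $(x'-x)/(\|q'-q\|+\eta)$ is $\varepsilon$-admissible. This proves the last assertion.

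For small $p$, the constraints outside $T_\varepsilon$ have slack bounded away from zero at $\mathcal S(p)$. Thus $\mathcal S(p)=h_{T_\varepsilon}(b+p)$, which gives "$\le$" in (4.2).

Conversely, let $h\ne0$ be $\varepsilon$-admissible and put $s:=\varepsilon/(M\|h\|)$. Define $p$ and $p'$ to be zero off $T_\varepsilon$, and on $T_\varepsilon$ set

$$p:=-b+s\max\{Ah-1,0\},\qquad p':=-b+s\max\{Ah,-1\}.$$

Then $\|p\|,\|p'\|\le2\varepsilon$ and $\|p-p'\|\le s$. The point $0$ is feasible for $p$, and its active set contains the sufficient set $\{t\in T_\varepsilon\mid(Ah)_t\le1\}$. The point $sh$ is feasible for $p'$, and its active set contains the sufficient set $\{t\in T_\varepsilon\mid(Ah)_t\ge-1\}$. By Lemma 2.3(ii), $\mathcal S(p)=0$ and $\mathcal S(p')=sh$. Therefore

$$\|\mathcal S(p)-\mathcal S(p')\|=\frac{\varepsilon}{M}\qquad\text{while}\qquad\|p-p'\|\le\frac{\varepsilon}{M\|h\|}.$$

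So the Lipschitz constant of $\mathcal S$ on $2\varepsilon\mathbb B$ is at least $\kappa_\varepsilon$, which completes the proof of (4.2). The same relations show that $\mathcal S$ is not uniformly continuous on $2\varepsilon\mathbb B$ if $\kappa_\varepsilon=\infty$. ∎

## 5. Characterizations of decision spaces admitting stable programs

**Theorem 5.1** (spaces carrying well-posed programs). *If* (1.1) *is robustly well-posed, then $X$ is isomorphic to a subspace of $l_\infty$. If $X$ is moreover WCG, in particular separable or reflexive, then $\dim X<\infty$.*

*Proof.* The first assertion follows from Lemma 4.1(ii) and (iv).

If $X$ is WCG, Theorem 3.4 gives $c^*=\sum_{i=1}^k\lambda_iu_i^*$ with $\lambda_i\ge0$ and $u_i^*\in\operatorname{cl}^*\{a_t^*\mid t\in T_{\varepsilon_0}\}$. Suppose that $\dim X=\infty$, and take $h\ne0$ annihilated by all $u_i^*$. Every feasible point $y$ of $H(T_{\varepsilon_0},|Ah|)$ satisfies $\langle u_i^*,y\rangle\le|\langle u_i^*,h\rangle|=0$, and so $\langle c^*,y\rangle\le0$. Both $0$ and $h$ are then optimal, contrary to Lemma 4.1(i). ∎

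The next theorem is our main result. We first build a copy of $c_0$ in $X$. We then use an exact penalty to realize all bounded combinations of a subsequence of its basis as optimal solutions. The selection of the subsequence through almost disjoint sets is a classical device; see [17, 19].

We also use two theorems of Lindenstrauss.

- If a Lipschitzian map from a Banach space $Y$ into $X$ is linear on a closed subspace $Y_0$, then its restriction to $Y_0$ extends to a bounded linear operator $Y\to X^{**}$ ([15]; see [3, Theorem 7.2]).
- Every infinite-dimensional complemented subspace of $l_\infty$ is isomorphic to $l_\infty$ [16].

**Theorem 5.2** (rigidity of the decision space). *Let $\dim X=\infty$, and let the solution map of* (1.1) *be single-valued and uniformly continuous near $0$. Then $X$ embeds isomorphically into $l_\infty$ and contains a subspace isomorphic to $l_\infty$. If $X$ is complemented in $X^{**}$, in particular if it is a dual space, then $X$ is isomorphic to $l_\infty$.*

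*Proof.* The embedding into $l_\infty$ is Theorem 5.1. By Theorem 4.2, we can fix an arbitrarily small $\varepsilon$ with $\kappa:=\kappa_\varepsilon<\infty$. Fix a countable sufficient $U_0\subset T_\varepsilon$. All sufficient sets are infinite by Lemma 4.1(ii).

*Step 1: a biorthogonal sequence.* We construct sufficient sets $U_0\supset U_1\supset\cdots$, distinct indices $t_k$ essential in $U_k$, and vectors $h_{n,k}$ such that

$$|Ah_{n,k}-\chi_{t_n}|\le1/k\quad\text{on }U_k\quad\text{for }1\le n\le k.$$

At stage $k$, pick a new index $t_k\in U_{k-1}$ and make it essential by Lemmas 4.1(iii) and 2.5(ii). Then apply Lemma 2.5(i) $k$ times. An essential index remains essential in every smaller sufficient set.

By (4.1), $\|h_{n,k}-h_{n,l}\|\le2\kappa/k$ for $l\ge k\ge n$. Hence $h_{n,k}$ converges to some $e_n\in X$ as $k\to\infty$. By compactness there is $\mu\in\bigcap_k\Lambda(U_k)$. With $r_n:=|Ae_n-\chi_{t_n}|\in l_\infty(T)$, we obtain

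$$\mu(r_n)=0,\qquad\langle c^*,e_n\rangle=\mu(t_n)>0. \tag{5.1}$$

For any $x\in X$ and $q\in l_\infty(T)$,

$$\mu(|Ax-q|)=0\quad\Longrightarrow\quad\|x\|\le\kappa\|q\|. \tag{5.2}$$

Indeed, $\mu$ is then concentrated on $\{t\in U_0\mid|(Ax)_t-q_t|\le\eta\}$ for each $\eta>0$, so (4.1) applies to this set.

In particular, $\|\sum_{n\le k}\pm e_n\|\le\kappa$ for all $k$ and all signs. It follows that $\sum_n|Ae_n|\le M\kappa$ and $\sum_nr_n\le M\kappa+1$ pointwise on $T$.

*Step 2: selecting a subsequence.* For $I\subset\mathbb N$, let $r_I:=\sum_{n\in I}r_n\in l_\infty(T)$ be the pointwise sum, and put

$$\theta(I):=\mu(r_I)+\Big[\mu(\{t_n\mid n\in I\})-\sum_{n\in I}\mu(t_n)\Big].$$

Both terms are nonnegative. The set function $\theta$ is finite and finitely additive, and it vanishes on finite sets by (5.1).

Take an uncountable family of infinite subsets of $\mathbb N$ with finite pairwise intersections. The sum of $\theta$ over any finite subfamily is at most $\theta(\mathbb N)$. So some member $I$ has $\theta(I)=0$.

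For $w\in l_\infty(I)$, let $\widehat w:=\sum_{n\in I}w_n\chi_{t_n}$ pointwise. Since $\theta(I)=0$,

$$\mu(r_I)=0\qquad\text{and}\qquad\mu(\widehat w)=\sum_{n\in I}w_n\mu(t_n). \tag{5.3}$$

*Step 3: an exact penalty.* Let $0\le w\le1$ and $q:=r_I+\widehat w$. Take any $\nu\in\Lambda(U_0)$. Since $Ae_n\le r_n+\chi_{t_n}$, (5.1) gives

$$\nu(r_n)+\nu(t_n)\ge\langle c^*,e_n\rangle=\mu(t_n).$$

The function $q$ dominates every finite sum of the terms $w_n(r_n+\chi_{t_n})$, $n\in I$. Positivity of $\nu$ and (5.3) therefore yield

$$\nu(q)\ge\sum_{n\in I}w_n\big(\nu(r_n)+\nu(t_n)\big)\ge\sum_{n\in I}w_n\mu(t_n)=\mu(q).$$

Let $x:=h_{U_0}(q)$. By Lemma 2.3(ii), some $\nu\in\Lambda(U_0)$ satisfies $\nu(q)=\langle c^*,x\rangle\le\mu(q)$. Hence $\mu(q-Ax)=0$. Since $q-Ax\ge0$ on $U_0$ and $\mu(r_I)=0$, we conclude that

$$\mu(|Ax-\widehat w|)=0. \tag{5.4}$$

By taking linear combinations, (5.4) has a solution $x=:Jw$ for every $w\in l_\infty(I)$. By (5.2) this solution is unique, so $J$ is linear, and $\|Jw\|\le\kappa\|w\|$. Since $\mu(t_n)>0$, (5.4) also gives $\langle a_{t_n}^*,Jw\rangle=w_n$ for $n\in I$. Thus $\|w\|\le M\|Jw\|$, and $J$ embeds $l_\infty(I)$ isomorphically into $X$.

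*Step 4: the complemented case.* The map $h_{U_0}\colon l_\infty(U_0)\to X$ is Lipschitzian and equals $A_{U_0}^{-1}$ on the closed subspace $A_{U_0}X$. Apply the first theorem of Lindenstrauss and compose with a projection of $X^{**}$ onto $X$. This gives a bounded linear left inverse of $A_{U_0}$. So $A_{U_0}X$ is complemented in $l_\infty(U_0)$, and the second theorem applies. ∎

The next result is an infinite-dimensional counterpart of the existence of optimal bases in linear programming. We say that *summable multipliers exist at $p$* if $c^*=\sum_t\lambda_ta_t^*$ for some $0\le\lambda\in l_1(T)$ supported on the constraints active at $\mathcal S(p)$.

**Theorem 5.3** (existence of bases). *Let* (1.1) *be robustly well-posed. Suppose that summable multipliers exist for a dense set of parameters in a neighborhood of $0$, or that $\dim X<\infty$. Then for each $0<\varepsilon\le\varepsilon_0$ there is a countable $D\subset T_\varepsilon$ such that:*

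(i) *$c^*=\sum_{t\in D}\lambda_ta_t^*$ with a strictly positive $\lambda\in l_1(D)$;*

(ii) *$A_D$ is an isomorphism of $X$ onto $l_\infty(D)$, and $\|A_D^{-1}\|\le\kappa_\varepsilon$.*

*Proof.* We first check that $\Lambda(U)$ meets $l_1(T)$ for every sufficient $U$. Under the first hypothesis, take a parameter close to $p^U$ at which summable multipliers exist. Its solution is close to $0$, so its active constraints lie in $U$. Now let $\dim X<\infty$, and suppose that $c^*\notin\operatorname{cone}\{a_t^*\mid t\in U\}$. Then $c^*$ is a boundary point of this cone, so some $h\ne0$ has $A_Uh\le0$ and $\langle c^*,h\rangle=0$. This contradicts uniqueness in $H(U,0)$.

Take a countable sufficient set $U_0=\{t_1,t_2,\dots\}\subset T_\varepsilon$, with repetitions allowed. Given a sufficient $U_{k-1}$, choose a summable $\nu\in\Lambda(U_{k-1})$ and a finite $F_k$ with $\nu(T\setminus F_k)\le1/k$. Put $q:=\chi_{T\setminus F_k}$ and $h:=h_{U_{k-1}}(q)$, so that $\langle c^*,h\rangle\le1/k$. The set

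$$U_k':=\{t\in U_{k-1}\mid q_t-(Ah)_t\le1/k\}$$

is sufficient, and

$$\mu(T\setminus F_k)\le\langle c^*,h\rangle+m/k\le(1+m)/k\quad\text{for all }\mu\in\Lambda(U_k'). \tag{5.5}$$

Let $U_k:=U_k'\setminus\{t_k\}$ if this set is sufficient, and let $U_k:=U_k'$ otherwise.

Take $\mu\in\bigcap_k\Lambda(U_k)$. By (5.5), $\mu$ is the sum of its point masses, and these lie in $D:=\bigcap_kU_k$. Hence $D$ is sufficient. If $t_k\in D$, then $U_k'\setminus\{t_k\}$ is not sufficient, and neither is its subset $D\setminus\{t_k\}$. So every index of $D$ is essential in $D$, which gives (i).

By Lemma 2.3(iii), $A_Dh_D(q)=q$ for every $q\in l_\infty(D)$. Together with Lemma 4.1(ii) and (4.1), this gives (ii). ∎

Call (1.1) *stable* if its solution map is single-valued and Lipschitzian near $0$.

**Corollary 5.4** (classification of decision spaces). *Let $X\ne\{0\}$ be a Banach space.*

(i) *Some infinite-dimensional closed subspace of $X$ carries a stable program if and only if $X$ contains an isomorphic copy of $l_\infty$.*

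(ii) *If $X$ is complemented in $X^{**}$, then $X$ carries a stable program if and only if it is finite-dimensional or isomorphic to $l_\infty$.*

(iii) *$X$ carries a robustly well-posed program with summable multipliers at a dense set of small parameters if and only if it is finite-dimensional or isomorphic to $l_\infty$. In this case the infimum of $M\cdot\operatorname{lip}\mathcal S(0,\bar x)$ over such programs is the Banach–Mazur distance from $X$ to $l_\infty^{\dim X}$ or to $l_\infty$, respectively.*

*Proof.* Necessity and the lower bound in (iii) follow from Theorems 4.2, 5.2, and 5.3, since $\|A_D\|\le M$.

Conversely, let $Q\colon X\to l_\infty(T)$ be an isomorphism with $T$ countable. Maximize $\sum_t\lambda_t(Qx)_t$ subject to $Qx\le p$, where $\lambda\in l_1(T)$ is strictly positive. Then $\mathcal S(p)=Q^{-1}p$ and $M=\|Q\|$, and $\lambda$ is a summable multiplier at every $p$. For (i), apply this construction to the subspace. ∎

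Asplund spaces and weakly sequentially complete spaces contain no copy of $l_\infty$. The latter include $L_1$ spaces and spaces of measures. None of them carries a stable program unless it is finite-dimensional. The remaining spaces disappear once the objective may vary.

**Corollary 5.5** (perturbed objectives). *Let $\mathcal S(z^*,p)$ be the solution set of* (1.1) *with objective $z^*\in X^*$. If this map is Lipschitz-like around a point $((c^*,0),\bar x)$ of its graph, then $\dim X<\infty$.*

*Proof.* The map is single-valued near $(c^*,0)$ by a known argument; cf. [14, Corollary 4.7]. For $(z^*,p)$ near $(c^*,0)$, take a solution $x$ near $\bar x$ and any solution $x'$. Given $x^*\in X^*$, there are $x_s\in\mathcal S(z^*+sx^*,p)$ with $x_s\to x$ as $s\downarrow0$. Optimality of $x_s$ and of $x'$ gives $\langle x^*,x_s-x'\rangle\ge0$. Thus $\langle x^*,x-x'\rangle\ge0$ for all $x^*$, and $x'=x$.

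Suppose that $\dim X=\infty$. Take $\mu$, $t_n$, and $e_n$ from Step 1 of Theorem 5.2, with $\varepsilon$ small. Note that $e_n\ne0$ by (5.1). Let $\mu_n\ge0$ be $\mu$ with its point mass at $t_n$ removed. Then $c_n^*:=A^*\mu_n\to c^*$ in norm, and $\mu_n(|Ae_n|)=0$.

Put $s:=\varepsilon/(M\|e_n\|)$, and let $p:=-b+s|Ae_n|$ on $T_\varepsilon$ and $p:=0$ elsewhere. Then $\|p\|\le\varepsilon$, and every feasible $y$ satisfies $\langle c_n^*,y\rangle\le s\mu_n(|Ae_n|)=0$. Both $0$ and $se_n$ are feasible with value $0$. This contradicts single-valuedness for large $n$. ∎

*Example 5.6* (role of the model assumptions). Each of the following departures from (1.1) allows a single-valued Lipschitzian solution map on an infinite-dimensional separable space.

(i) *Unbounded coefficients.* In $l_2$, maximize $\sum_n2^{-n}x_n$ subject to $2^nx_n\le p_n$. The solution is $(2^{-n}p_n)$.

(ii) *Continuous perturbations only.* In $C[0,1]$, maximize $\int_0^1x$ subject to $x\le p$, where $p\in C[0,1]$. The solution is $p$.

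(iii) *Unperturbed inequality constraints.* Minimize $\int_0^1x$ over concave $x\in C[0,1]$ subject to $x(t)\ge t(1-t)-p_t$, where $p\in l_\infty([0,1])$. The solution is the infimum of all affine majorants of the right-hand side. It is concave and upper semicontinuous on $[0,1]$, hence continuous, and it depends on $p$ with Lipschitz constant $1$. This example also shows that (3.3) can fail for every finite $k$ in a space that is not B-convex. Indeed, the piecewise affine interpolant of $t(1-t)$ at $0$, $1$, and finitely many other points has a smaller integral than $t(1-t)$.

*Remark 5.7* (the remaining case). We have not proved that every infinite-dimensional space carrying a stable program is isomorphic to $l_\infty$. A counterexample would contain $l_\infty$, embed into $l_\infty$, and be uncomplemented in its bidual.

Bases cannot settle this question, because a stable program may have none. Let $\mathcal V$ be a free ultrafilter on $\mathbb N$, and consider on $l_\infty\times\mathbb R$ the program

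$$\text{maximize }\sum_{k\ge1}2^{-k}u_k+4\lim_{\mathcal V}u_k+2y\quad\text{subject to}\quad u_k\le p_{1k},\quad u_k+y\le p_{2k},\quad k\in\mathbb N.$$

For fixed $y$, the unique best choice is $u_k=\min\{p_{1k},p_{2k}-y\}$. The resulting function of $y$ has slope at least $1$ to the left of $\lim_{\mathcal V}(p_{2k}-p_{1k})$ and at most $-2$ to its right. So the program is stable.

If $U$ is sufficient, the solution for $p=\chi_{T\setminus U}$ is $0$. This forces $U$ to contain both $(1,k)$ and $(2,k)$ for all $k$ in a member of $\mathcal V$. The four functionals from two such pairs are linearly dependent, so $A_U$ is never surjective.

## References

[1] D. Amir and J. Lindenstrauss, *The structure of weakly compact sets in Banach spaces*, Ann. of Math., 88 (1968), pp. 35–46.

[2] E. J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

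[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, AMS, Providence, RI, 2000.

[4] J. M. Borwein, *Direct theorems in semi-infinite convex programming*, Math. Program., 21 (1981), pp. 301–318.

[5] J. Camacho, M. J. Cánovas, H. Gfrerer, and J. Parra, *Hoffman constant of the argmin mapping in linear optimization*, arXiv:2307.01034.

[6] M. J. Cánovas, M. Fukushima, and J. Parra, *Lipschitz modulus of the argmin mapping in convex quadratic optimization*, arXiv:2511.11455.

[7] M. J. Cánovas, F. J. Gómez-Senent, and J. Parra, *On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization*, Set-Valued Anal., 16 (2008), pp. 511–538.

[8] M. J. Cánovas, D. Klatte, M. A. López, and J. Parra, *Metric regularity in convex semi-infinite optimization under canonical perturbations*, SIAM J. Optim., 18 (2007), pp. 717–732.

[9] M. J. Cánovas, M. A. López, B. S. Mordukhovich, and J. Parra, *Variational analysis in semi-infinite and infinite programming, I: Stability of linear inequality systems of feasible solutions*, SIAM J. Optim., 20 (2009), pp. 1504–1526.

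[10] J. Diestel, H. Jarchow, and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, Cambridge, 1995.

[11] N. Dinh, M. A. Goberna, and M. A. López, *On the stability of the optimal value and the optimal set in optimization problems*, J. Convex Anal., 19 (2012), pp. 927–953.

[12] M. Fabian, P. Habala, P. Hájek, V. Montesinos Santalucía, J. Pelant, and V. Zizler, *Functional Analysis and Infinite-Dimensional Geometry*, Springer, New York, 2001.

[13] A. D. Ioffe and Y. Sekiguchi, *Regularity estimates for convex multifunctions*, Math. Program., 117 (2009), pp. 255–270.

[14] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[15] J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J., 11 (1964), pp. 263–287.

[16] J. Lindenstrauss, *On complemented subspaces of m*, Israel J. Math., 5 (1967), pp. 153–156.

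[17] H. P. Rosenthal, *On relatively disjoint families of measures, with some applications to Banach space theory*, Studia Math., 37 (1970), pp. 13–36.

[18] R. L. Smith and C. T. Ryan, *A geometric simplex method in infinite-dimensional spaces*, arXiv:2603.06948.

[19] R. Whitley, *Projecting m onto $c_0$*, Amer. Math. Monthly, 73 (1966), pp. 285–286.
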